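\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{ex}{Example}
\newcommand{\Cran}{\widehat{\widehat{C}}{}_S^{\mathrm{ran}}}
\newcommand{\WW}{\widehat{\widehat{\mathcal W}}}
\newcommand{\VV}{\widehat{\widehat{\mathcal V}}}
\newcommand{\Cup}{}
\renewcommand{\Cup}{\overline{C}}
\allowdisplaybreaks
```

```latex
\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{ex}{Example}
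\newcommand{\Cran}{\widehat{\widehat{C}}{}_S^{\mathrm{ran}}}
\newcommand{\WW}{\widehat{\widehat{\mathcal W}}}
\newcommand{\VV}{\widehat{\widehat{\mathcal V}}}
\newcommand{\Chigh}{\overline{C}}
\newcommand{\Clow}{\underline{C}}
\newcommand{\Wu}{W_{\mathrm u}}
\newcommand{\gu}{g_{\mathrm u}}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of a Corrected Capacity Formula for Arbitrarily Varying Wiretap Channels with an Informed Jammer and a Best Channel to the Eavesdropper}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A jammer who sees the codeword before it is sent can adapt the attack to it.
Janda, Wiese, Jorswieck and Boche studied such a jammer on the finite Arbitrarily Varying Wiretap Channel (AVWC), with maximum error, strong secrecy, and unlimited Common Randomness (CR) that is known to the eavesdropper.
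Assuming a best channel to the eavesdropper, they stated a single letter max--min formula for the secrecy capacity.

We show that this statement is false in general: on a channel with three inputs and two states, the capacity exceeds the formula.
Under the same assumptions, we prove that the capacity is the corresponding min--max.
The proof is short and uses neither types nor doubly exponential concentration.
It contains the achievability half of the original statement in full.
It also gives the original formula if the eavesdropper's channel is, in addition, strongly degraded or strongly noisier.
A second example shows that ``strongly less capable'' is not sufficient for this.
\end{abstract}

\section{Introduction}
A confidential link has to withstand adversaries who listen as well as adversaries who interfere.
The first kind is modeled by the wiretap channel of Wyner \cite{Wyner}.
In \cite{CK}, Csisz\'ar and K\"orner showed that a main channel $W$ and an eavesdropper's channel $V$, both discrete and memoryless, have secrecy capacity
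\begin{align}
C_S(W,V):=\max_{p_\Psi,\rho}\big(I(p_\Psi;\rho W)-I(p_\Psi;\rho V)\big).\label{eq:CK}
\end{align}
Here $\Psi$ is a finite auxiliary variable and $\rho$ is a prefix channel from $\Psi$ to the channel input.

\subsection{Arbitrarily Varying Channels (AVCs)}
Interference is modeled by letting a jammer select the channel state at each time.
In \cite{BBT}, the random code capacity of the resulting AVC is determined.
The use of a minimax argument and of one additive decoding metric against all state sequences goes back to \cite{BBT,Stiglitz}.
In \cite{Ahlswede}, code classes and error criteria are compared in terms of the convex and the row convex closure of the channel family.

\subsection{AVCs with Side Information}
In \cite{SG}, the jammer knows the codeword, and the random code capacity is obtained through list codes.
This model is studied further in \cite{CCG}, for a noisy view of the codeword in \cite{Sarwate}, and for classical-quantum channels in \cite{BCC}.
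These works impose no secrecy constraint.

\subsection{Arbitrarily Varying Wiretap Channels (AVWCs)}
For a jammer who does not see the codeword, achievable secrecy rates are given in \cite{MBL,BBS}, and a multi letter capacity formula in \cite{WNB}.
In \cite{BCCG}, the strong and the semantic secrecy capacity are shown to agree.
In \cite{Liang}, the secrecy capacity of a compound wiretap channel is bounded from above by that of its worst member, which is a min--max bound.
In \cite{GCP}, type constrained states are considered, and a max--inf upper bound with a time-sharing variable is derived.
Such a variable is also the key to the result below.

\subsection{AVWCs with Side Information}
The closest work is \cite{JWJB}, whose model we adopt.\footnote{Statements and numbering refer to the revised arXiv version of \cite{JWJB}, in which the general single letter formula is Theorem~1. We have not compared it with the journal text. An earlier version claims a single letter formula only in the strongly degraded case, and that claim is confirmed here.}
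There the jammer knows the codeword, and a best channel to the eavesdropper is assumed to exist.
The main result, \cite[Theorem~1]{JWJB}, states that the CR assisted secrecy capacity equals
\begin{align}
\Clow:=\sup_{p_\Psi,\rho}\ \min_{W\in\WW}\Big(I(p_\Psi;\rho W)-\max_{V\in\VV}I(p_\Psi;\rho V)\Big),\label{eq:low}
\end{align}
where $\WW$ and $\VV$ are the row convex closures of the two channel families.

\subsection{Contribution}
Our aim is a simple proof of this capacity theorem.
The theorem cannot be proved as stated, because its converse half is false (Theorem~\ref{th:counter}).
We keep all its assumptions and prove in Theorem~\ref{th:main} that the capacity is
\begin{align}
\Chigh:=\min_{W\in\WW}\ \max_{p_\Psi,\rho}\Big(I(p_\Psi;\rho W)-\max_{V\in\VV}I(p_\Psi;\rho V)\Big).\label{eq:high}
\end{align}
Since $\Chigh\ge\Clow$, this includes the achievability result of \cite{JWJB}.
We are not aware of an earlier statement of the correction.

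The proof rests on three observations.
\begin{enumerate}
\item One application of the minimax theorem gives a time-sharing variable and a single decoding metric that are good against every jamming strategy.
\item If the CR is the random codebook itself, then conditioning on the channel input fixes the jammer's action and leaves the letters independent.
\item Codebooks that leak too much can be deleted. This at most doubles the error probability, for all messages and jamming strategies at once.
\end{enumerate}
Table~\ref{tab} shows what these steps replace.
The remaining ingredients are known: binning, prefixing and the converse identity of \cite{CK}, threshold decoding \cite{Shannon}, and a leakage bound of Hayashi \cite{Hayashi}, which we derive by the Jensen step used in \cite{HK}.
All of them are written out, and no coding theorem is used as a black box.

\begin{table}[t]
\centering
\caption{The achievability proofs in comparison.}\label{tab}
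\begin{tabular}{|p{.17\textwidth}|p{.38\textwidth}|p{.3\textwidth}|}
\hline
Step & Proof in \cite{JWJB} & This work\\
\hline\hline
Decoding & Union of typical sets over conditional types & One threshold test\\
\hline
Informed jammer & Partition of the typical set; counting good and bad codebooks that contain each codeword & Conditioning on $X^n$\\
\hline
Secrecy for every value of the CR & Truncated output measures; doubly exponential concentration; continuity of entropy & Jensen's inequality; deleting bad codebooks\\
\hline
Rate & $\Clow$ & $\Chigh\ge\Clow$\\
\hline
\end{tabular}
\end{table}

Section~\ref{sec:model} fixes the model and Section~\ref{sec:results} states the results.
Section~\ref{sec:disc} explains the difference between the two formulas.
The proofs are in the appendices.

\paragraph*{Notation}
Logarithms are to base $2$, except for $\ln$, and $h$ is the binary entropy function.
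The set of channels from $\mathcal A$ to $\mathcal B$ is $\mathcal P(\mathcal B|\mathcal A)$.
We write $\rho W$ for $\rho$ followed by $W$, and $I(p;W)$ for the mutual information across $W$ under the input distribution $p$.
Further, $Y^i=(Y_1,\dots,Y_i)$ and $Z_i^n=(Z_i,\dots,Z_n)$.

\section{System Model}\label{sec:model}
Alice sends a message to Bob while Eve listens.
All three know the CR.
The jammer does not see the CR, but sees the whole channel input before choosing the states.
The definitions are those of \cite{JWJB}.

\begin{defi}[AVWC]
Let $\mathcal X,\mathcal S,\mathcal Y,\mathcal Z$ be finite.
An \textbf{AVWC} $(\mathcal W,\mathcal V)$ consists of channels $W_s\in\mathcal P(\mathcal Y|\mathcal X)$ to Bob and $V_s\in\mathcal P(\mathcal Z|\mathcal X)$ to Eve, $s\in\mathcal S$.
A jamming function $f:\mathcal X^n\to\mathcal S^n$ induces the channel
\[
W_f^n(y^n|x^n)=\prod_{i=1}^nW_{s_i}(y_i|x_i),\qquad s^n=f(x^n),
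\]
and likewise $V_f^n$.
For a stochastic strategy $\vartheta\in\mathcal P(\mathcal S^n|\mathcal X^n)$, the channels $W^n_\vartheta$ and $V^n_\vartheta$ are obtained by averaging over $s^n\sim\vartheta(\cdot|x^n)$.
\end{defi}

\begin{defi}[CR Assisted Wiretap Code]
A \textbf{CR assisted code} of length $n$ with messages $j\in\{1,\dots,J_n\}$ consists of a distribution $p_U$ on a finite set $\mathcal U_n$ and, for each $u\in\mathcal U_n$, a stochastic encoder $E_u(x^n|j)$ and disjoint decoding sets $\mathcal D_{j,u}\subset\mathcal Y^n$.
With $p_J$ uniform, its maximum error and its leakage are
\begin{align}
\hat e_n&:=\max_f\max_j\sum_{u\in\mathcal U_n}p_U(u)\sum_{x^n}E_u(x^n|j)\,W_f^n(\mathcal D_{j,u}^c|x^n),\label{eq:err}\\
\lambda_n&:=\max_f\max_{u\in\mathcal U_n}I(p_J;E_uV_f^n).\nonumber
\end{align}
\end{defi}

\begin{defi}[CR Assisted Secrecy Capacity]
A rate $R\ge0$ is \textbf{achievable} if there are codes with $\liminf\frac1n\log J_n\ge R$, $\hat e_n\to0$ and $\lambda_n\to0$.
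The supremum of these rates is $\Cran(\mathcal W,\mathcal V)$.
\end{defi}

\begin{remark}
The worst $f$ in \eqref{eq:err} may depend on $j$, so the error criterion also covers a jammer who knows the message.
As in \cite{JWJB}, the size of $\mathcal U_n$ is not restricted.
\end{remark}

\begin{defi}[Row Convex Closure \cite{Ahlswede}]
For $\theta\in\Theta:=\mathcal P(\mathcal S|\mathcal X)$ let $W_\theta(y|x)=\sum_s\theta(s|x)W_s(y|x)$, and define $V_\theta$ in the same way.
The \textbf{row convex closures} are $\WW=\{W_\theta:\theta\in\Theta\}$ and $\VV=\{V_\theta:\theta\in\Theta\}$.
\end{defi}

\begin{defi}[Best Channel to the Eavesdropper]\label{def:best}
A channel $V_*\in\VV$ is a \textbf{best channel to the eavesdropper} if, for all $n$ and $\vartheta\in\mathcal P(\mathcal S^n|\mathcal X^n)$, the channel $V^n_\vartheta$ is a degraded version of the memoryless channel $V_*^n$.
\end{defi}

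We write $Y_\theta$ and $Z$ for the outputs of $W_\theta$ and $V_*$ on input $X$.
By data processing, the maxima over $V$ in \eqref{eq:low} and \eqref{eq:high} are attained at $V_*$.
In particular,
\begin{align}
\Chigh=\min_{\theta\in\Theta}C_S(W_\theta,V_*).\label{eq:high2}
\end{align}

\begin{defi}[Strongly Degraded, Noisier, Less Capable]
Each of the following conditions is required for all $n$ and all $\vartheta,\vartheta'\in\mathcal P(\mathcal S^n|\mathcal X^n)$.
The family $\mathcal V$ is \textbf{strongly degraded} if $V^n_{\vartheta'}$ is a degraded version of $W^n_\vartheta$.
It is \textbf{strongly noisier} if $I(p;\rho W^n_\vartheta)\ge I(p;\rho V^n_{\vartheta'})$ for all $p$ and all prefix channels $\rho$ into $\mathcal X^n$.
It is \textbf{strongly less capable} if $I(p;W^n_\vartheta)\ge I(p;V^n_{\vartheta'})$ for all $p$ on $\mathcal X^n$.
\end{defi}
Each condition implies the next.

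\section{Main Results}\label{sec:results}
\subsection{Capacity Formulas for the General, Less Capable, and Noisier Cases}
\begin{theo}\label{th:main}
For every AVWC with a best channel to the eavesdropper,
\[
\Cran(\mathcal W,\mathcal V)=\Chigh=\min_{W\in\WW}\ \max_{p_\Psi,\rho}\Big(I(p_\Psi;\rho W)-\max_{V\in\VV}I(p_\Psi;\rho V)\Big).
\]
At each rate below $\Chigh$, error and leakage can be made exponentially small in $n$.
\end{theo}
\begin{proof}
See Appendix~\ref{ap:main}.
\end{proof}

\begin{cor}
For every AVWC with a best channel to the eavesdropper, $\Cran(\mathcal W,\mathcal V)\ge\Clow$.
The equality stated in \cite[Theorem~1]{JWJB} holds if and only if the supremum and the minimum in \eqref{eq:low} can be exchanged.
\end{cor}
\begin{proof}
The exchange turns $\Clow$ into $\Chigh$ and cannot decrease the value.
\end{proof}

\begin{theo}\label{th:special}
Suppose that there is a best channel to the eavesdropper.
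If $\mathcal V$ is strongly less capable, then one may take $\Psi=X$ in both \eqref{eq:low} and \eqref{eq:high}.
If $\mathcal V$ is strongly noisier or strongly degraded, then
\begin{align}
\Cran(\mathcal W,\mathcal V)=\Clow=\max_{p_X}\Big(\min_{W\in\WW}I(p_X;W)-\max_{V\in\VV}I(p_X;V)\Big).\label{eq:special}
\end{align}
\end{theo}
\begin{proof}
See Appendix~\ref{ap:special}.
\end{proof}

\subsection{Failure of the Max--Min Formula}
\begin{theo}\label{th:counter}
There is an AVWC with $|\mathcal X|=3$, $|\mathcal S|=2$ and a best channel to the eavesdropper for which
\[
\Clow<\tfrac14=\Cran(\mathcal W,\mathcal V).
\]
It can be chosen so that $\mathcal V$ is strongly less capable.
\end{theo}
\begin{proof}
The channels are given in Examples~\ref{ex:1} and~\ref{ex:2} and analyzed in Appendix~\ref{ap:counter}.
\end{proof}
This disproves \cite[Theorem~1]{JWJB}.
It also disproves \cite[Theorem~2]{JWJB}, which gives the right side of \eqref{eq:special} as the capacity in the strongly less capable case.

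\section{Discussion}\label{sec:disc}
\subsection{Relation to the Max--Min Formula}
In the converse of \cite{JWJB}, the auxiliary variable is built from Bob's past outputs, and a value of the conditioning variable is selected after $\theta$ has been fixed.
The resulting prefix depends on $\theta$.
The argument therefore supports the bound $\Chigh$, but not its last step, which moves the maximum over prefixes outside the minimum over $\theta$.

A max--min form can be kept at the price of a finite time-sharing variable $Q$.
If there is a best channel to the eavesdropper, then
\begin{align}
\Chigh=\sup_{p_{Q\Psi X}}\ \min_{\theta\in\Theta}\big(I(\Psi;Y_\theta|Q)-I(\Psi;Z|Q)\big).\label{eq:ts}
\end{align}
Indeed, each difference on the right is at most $C_S(W_\theta,V_*)$.
For the other direction, use Lemma~\ref{lem:metric} in Appendix~\ref{ap:main}.
There $p(\psi|q)2^{d(q,\psi,y)}$ is a distribution in $\psi$, so nonnegativity of divergence gives $I(\Psi;Y_\theta|Q)\ge\E\,d(Q,\Psi,Y_\theta)\ge\mu$ for all $\theta$.
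Time sharing helps because the schedule is part of the CR: the jammer learns about it only through the channel input.

\subsection{Examples}
\begin{ex}\label{ex:1}
Let $\mathcal X=\mathcal Y=\mathbb Z_3$ and $\mathcal S=\{+1,-1\}$.
Bob receives $Y=X+S \pmod 3$.
Regardless of the state, Eve receives $X$ with probability $1/4$ and an erasure otherwise.

If Alice uses a fixed pair of letters, the jammer sends both to the third letter and Bob learns nothing.
Suppose instead that she maps each bit into $\mathbb Z_3$ by a fresh uniformly random injection taken from the CR.
Given the bits and the channel input, the unused letters are independent and uniform on $\{X_i+1,X_i-1\}$.
So the jammer hits the unused letter with probability $1/2$, and otherwise Bob recovers the bit.
Bob and Eve thus see binary erasure channels of capacities $1/2$ and $1/4$, which explains the rate $1/4$.
Appendix~\ref{ap:counter} shows that the supremum in \eqref{eq:low} stays below this value.
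\end{ex}

\begin{ex}\label{ex:2}
Keep $\mathcal X$, $\mathcal S$ and Eve's channel.
Bob now receives $(B,X+N)$, where $B$ is a fresh random bit with $\Pr\{B=1\}=1/8$.
If $B=1$, then $N=S$. If $B=0$, then $N$ is uniform on $\{+1,-1\}$.
Now $\mathcal V$ is strongly less capable, and the gap persists.
\end{ex}

\begin{remark}
In Example~\ref{ex:1}, replace $\mathcal S$ by the eight maps $\sigma:\mathbb Z_3\to\{+1,-1\}$ and let $Y=X+\sigma(X)$.
Then $\WW$ is unchanged and equals the ordinary convex closure of $\mathcal W$.
Taking the side information away from the jammer cannot lower the capacity.
Hence the first formula of \cite[Corollary~1]{JWJB}, which is \eqref{eq:low} with ordinary convex closures, fails as well.
\end{remark}

\subsection{Summary}
Given a best channel to the eavesdropper and unlimited CR, a jammer who knows the codeword lowers the secrecy capacity exactly as much as the worst memoryless attack $\theta(s|x)$ announced in advance.
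The max--min formula of \cite{JWJB} is a lower bound on this capacity.
It is tight in the strongly degraded and strongly noisier cases, but not in general.
Our code uses a whole random codebook as CR, and we make no attempt to reduce this amount.

\appendices
\section{Minimax Theorem, Hoeffding Bound, and Prefixing}\label{ap:tools}
Besides elementary inequalities and properties of mutual information, we use two classical results.

\emph{Minimax theorem} \cite{Sion}.
Let $K_1,K_2$ be nonempty compact convex subsets of Euclidean spaces.
If $\phi:K_1\times K_2\to\mathbb R$ is continuous, concave in the first argument and convex in the second, then $\max_{K_1}\min_{K_2}\phi=\min_{K_2}\max_{K_1}\phi$.

\emph{Hoeffding's inequality} \cite{Hoeffding}.
For $\tau>0$, a sum of $n$ independent variables with values in $[-b,b]$ falls below its mean by $n\tau$ or more with probability at most $e^{-n\tau^2/(2b^2)}$.

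We also record the effect of a prefix.
Let $g_\theta(p):=I(p;W_\theta)-I(p;V_*)$.
The chain rule gives
\begin{align}
I(\Psi;Y_\theta)-I(\Psi;Z)=g_\theta(p_X)-\sum_\psi p_\Psi(\psi)\,g_\theta\big(\rho(\cdot|\psi)\big).\label{eq:prefix}
\end{align}
By Carath\'eodory's theorem applied to the graph of $g_\theta$, a fixed alphabet of $|\mathcal X|+1$ letters for $\Psi$ suffices in $C_S(W_\theta,V_*)$.
So this maximum is attained and is continuous in $\theta$, and the minimum in \eqref{eq:high2} is attained.

\section{Proof of Theorem~\ref{th:main}}\label{ap:main}
\subsection{Choice of the Input Distribution and the Decoding Metric}
We write $p$ for all marginal and conditional distributions of $(Q,\Psi,X,Z)$, and condition only on values of positive probability.

\begin{lem}\label{lem:metric}
Let $R<\Chigh$.
There are finite random variables $(Q,\Psi,X)$ and a real function $d(q,\psi,y)$ such that
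\begin{gather}
\sum_\psi p(\psi|q)\,2^{d(q,\psi,y)}=1\quad\text{for all }q,y,\label{eq:norm}\\
\mu:=\E\,m(X)>R+I(\Psi;Z|Q),\label{eq:mu}
\end{gather}
where $m(x):=\min_{s\in\mathcal S}\sum_{q,\psi,y}p(q,\psi|x)W_s(y|x)\,d(q,\psi,y)$.
\end{lem}
\begin{proof}
Consider all pairs $a=(p_{\Psi X},d)$ in which $d(\psi,y)$ is real and $\sum_\psi p(\psi)2^{d(\psi,y)}=1$ for every $y$.
Each pair defines an affine function on $\Theta$,
\[
\ell_a(\theta):=\E\,d(\Psi,Y_\theta)-I(\Psi;Z).
\]
For every $\theta$, some pair has $\ell_a(\theta)>R$.
To see this, let $p_{\Psi X}$ attain $C_S(W_\theta,V_*)>R$.
Let $\kappa(\psi,y)$ be the joint distribution of $(\Psi,Y_\theta)$ divided by the product of its marginals, with $0/0:=1$.
For $0<\eta<1$, the function $d=\log((1-\eta)\kappa+\eta)$ is real and correctly normalized.
It gives $\ell_a(\theta)\ge C_S(W_\theta,V_*)+\log(1-\eta)$, which exceeds $R$ for small $\eta$.

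The open sets $\{\ell_a>R\}$ thus cover the compact set $\Theta$.
Choose a finite subcover, given by pairs $a_q$.
The minimax theorem, applied to $\sum_qp_Q(q)\ell_{a_q}(\theta)$, yields a distribution $p_Q$ for which this sum exceeds $R$ for all $\theta$.
Take $p(\psi,x|q)$ and $d(q,\cdot,\cdot)$ from $a_q$.
Then \eqref{eq:norm} holds, and
\[
\E\,d(Q,\Psi,Y_\theta)>R+I(\Psi;Z|Q)\quad\text{for all }\theta\in\Theta.
\]
If $\theta$ picks a minimizing state for each $x$, this is \eqref{eq:mu}.
\end{proof}

\subsection{Codebook Generation and Decoding Regions}
Rate $0$ is trivially achievable, so let $0<R<\Chigh$ and apply Lemma~\ref{lem:metric}.
Put $I_E:=I(\Psi;Z|Q)$ and define $\delta>0$ by $\mu=R+I_E+3\delta$.
Let
\[
J_n=\lceil2^{nR}\rceil,\qquad L_n=\lceil2^{n(I_E+\delta)}\rceil,\qquad\text{so that}\quad J_nL_n\le4\cdot2^{n(\mu-2\delta)}.
\]
Draw $Q^n$ i.i.d.\ from $p_Q$.
Given $Q^n$, draw codewords $\Psi^n_{jl}$, for $j\le J_n$ and $l\le L_n$, independently from $\prod_ip(\psi_i|Q_i)$.
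The CR is $U=(Q^n,(\Psi^n_{jl})_{j,l})$.

To send $j$, Alice privately picks $L$ uniformly from $\{1,\dots,L_n\}$ and draws $X^n$ from $\prod_ip(x_i|Q_i,\Psi_{jL,i})$.
Bob computes the scores
\[
T_{jl}:=\sum_{i=1}^nd(Q_i,\Psi_{jl,i},Y_i).
\]
He decides for $j$ if it is the only message with $T_{jl}\ge n(\mu-\delta)$ for some $l$.

\subsection{Error Analysis}
Fix a jamming function $f$ and the transmitted pair $(j,l)$.
Probabilities include the choice of $U$.
Let $b:=\max|d|$, so $b\ge\mu>0$.

The triples $(Q_i,\Psi_{jl,i},X_i)$ are i.i.d.\ with distribution $p_{Q\Psi X}$.
Given $X^n=x^n$, the states $s^n=f(x^n)$ are fixed.
The triples $(Q_i,\Psi_{jl,i},Y_i)$ are then independent, with distributions $p(q,\psi|x_i)W_{s_i}(y|x_i)$.
So, given $x^n$, the score $T_{jl}$ is a sum of independent terms in $[-b,b]$, and its mean is at least $\sum_im(x_i)$.
In turn, $\sum_im(X_i)$ is a sum of i.i.d.\ terms in $[-b,b]$, and its mean is $n\mu$.
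Applying Hoeffding's inequality to both sums with $\tau=\delta/2$ gives
\[
\Pr\{T_{jl}<n(\mu-\delta)\}\le2e^{-n\delta^2/(8b^2)}.
\]

Now let $(j',l')\ne(j,l)$.
The output $Y^n$ depends on $U$ only through $(Q^n,\Psi^n_{jl})$.
Given $(Q^n,Y^n)$, the codeword $\Psi^n_{j'l'}$ therefore still has distribution $\prod_ip(\psi_i|Q_i)$.
By \eqref{eq:norm}, $\E\,2^{T_{j'l'}}=1$, and Markov's inequality gives $\Pr\{T_{j'l'}\ge n(\mu-\delta)\}\le2^{-n(\mu-\delta)}$.
By the union bound, the error probability for every $f$ and $j$ is at most
\[
\alpha_n:=2e^{-n\delta^2/(8b^2)}+4\cdot2^{-n\delta}.
\]

\subsection{Leakage Analysis}
Let $J$ be uniform, let $Z^n$ be the output of $V_*^n$, and put
\[
r_l:=\prod_{i=1}^n\frac{p(Z_i|Q_i,\Psi_{Jl,i})}{p(Z_i|Q_i)}.
\]
Given $(J,L,Q^n,\Psi^n_{JL},Z^n)$, each unsent codeword has distribution $\prod_ip(\psi_i|Q_i)$.
Hence each $r_l$ with $l\ne L$ has conditional mean $1$.
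For $0<t\le1$,
\begin{align*}
I(J;Z^n|U)&\overset{(a)}{\le}H(Z^n|Q^n)-H(Z^n|J,U)=\E\log\Big(\frac1{L_n}\sum_{l=1}^{L_n}r_l\Big)\\
&\overset{(b)}{\le}\E\log\Big(1+\frac{r_L}{L_n}\Big)
\overset{(c)}{\le}\frac{\log e}{t}\,L_n^{-t}\gamma(t)^n,
\qquad\gamma(t):=\E\bigg[\Big(\frac{p(Z|Q,\Psi)}{p(Z|Q)}\Big)^t\bigg].
\end{align*}
Step $(a)$ holds because $Q^n$ is part of $U$.
Step $(b)$ is Jensen's inequality under the conditioning above.
Step $(c)$ uses $t\ln(1+v)\le\ln(1+v^t)\le v^t$ for $v\ge0$, and the fact that the factors of $r_L$ are i.i.d.

Since $\log\gamma(t)=tI_E+O(t^2)$ as $t\to0$, we can fix $t$ with $\log\gamma(t)\le t(I_E+\delta/2)$.
Then
\[
I(J;Z^n|U)\le\beta_n:=\frac{\log e}{t}\,2^{-nt\delta/2}.
\]

\subsection{A Code that Meets Both Requirements}
Let $\mathcal U_n$ be the set of values $u$ with $I(J;Z^n|U=u)\le2\beta_n$.
By Markov's inequality, $\Pr\{U\in\mathcal U_n\}\ge1/2$.
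Let $p_U$ be the distribution of $U$ conditioned on $\mathcal U_n$, and keep the encoders and decoders.

For fixed $f$ and $j$, the sum in \eqref{eq:err} is linear in $p_U$ with nonnegative coefficients.
Since $p_U(u)\le2\Pr\{U=u\}$, we get $\hat e_n\le2\alpha_n$.
By Definition~\ref{def:best} and data processing,
\[
I(p_J;E_uV^n_f)\le I(p_J;E_uV_*^n)\le2\beta_n\quad\text{for all $f$ and all $u\in\mathcal U_n$}.
\]
Both bounds decay exponentially, so $R$ is achievable.

\subsection{Converse}
Fix a code and $\theta\in\Theta$.
The strategy $\prod_i\theta(s_i|x_i)$ is a mixture of jamming functions, as one sees by drawing $f(x^n)$ in advance for every $x^n$.
So on the memoryless channel $W_\theta$, the error averaged over $u$ and $j$ is at most $\hat e_n$.
Fix a value $u$ whose error, averaged over $j$, is at most $\hat e_n$.

Let $J$ be uniform and encoded by $E_u$.
Let $Y^n$ and $Z^n$ be the outputs of the memoryless channels $W_\theta$ and $V_*$, taken independent given $X^n$.
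As before, $V_*^n$ is a mixture of the channels $V_f^n$, so $I(J;Z^n)\le\lambda_n$ by convexity.
With Fano's inequality,
\[
(1-\hat e_n)\log J_n-1-\lambda_n\le I(J;Y^n)-I(J;Z^n).
\]
Put $A_i:=(Y^{i-1},Z_{i+1}^n)$.
The identity of \cite{CK}, in its telescoping form \cite{Kramer}, reads
\begin{align}
I(J;Y^n)-I(J;Z^n)&=\sum_{i=1}^n\big(I(J;Y^i,Z_{i+1}^n)-I(J;Y^{i-1},Z_i^n)\big)\nonumber\\
&=\sum_{i=1}^n\big(I(J;Y_i|A_i)-I(J;Z_i|A_i)\big).\label{eq:tele}
\end{align}
The channels are memoryless, so $(J,A_i)\leftrightarrow X_i\leftrightarrow(Y_i,Z_i)$ is a Markov chain.
Given any value of $A_i$, the message $J$ is thus a valid choice of $\Psi$ in \eqref{eq:CK}, and each summand is at most $C_S(W_\theta,V_*)$.
Divide by $n$ and let $n\to\infty$.
Every achievable rate is at most $C_S(W_\theta,V_*)$ for every $\theta$, and hence at most $\Chigh$ by \eqref{eq:high2}.\hfill$\square$

\section{Proof of Theorem~\ref{th:special}}\label{ap:special}
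If $\mathcal V$ is strongly less capable, then $g_\theta\ge0$.
By \eqref{eq:prefix}, a prefix with input distribution $p_X$ yields at most $g_\theta(p_X)$.
The choice $\Psi=X$ attains this value for all $\theta$ at once.
Thus
\begin{align}
\Clow=\max_p\min_\theta g_\theta(p),\qquad\Chigh=\min_\theta\max_pg_\theta(p).\label{eq:noprefix}
\end{align}
If $\mathcal V$ is strongly noisier, then the left side of \eqref{eq:prefix} is always nonnegative, which says that $g_\theta(p)$ is concave in $p$.
It is also convex in $\theta$ and jointly continuous.
The minimax theorem gives $\Clow=\Chigh$, and Theorem~\ref{th:main} gives \eqref{eq:special}.
A strongly degraded family is strongly noisier.\hfill$\square$

\section{Proof of Theorem~\ref{th:counter}}\label{ap:counter}
In both examples Eve's channel does not depend on the state.
It is therefore a best channel $V_*$, and $I(p;V_*)=H(p)/4$.
By Theorem~\ref{th:main}, the capacity equals $\Chigh$.
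Let $\Wu$ be the channel on $\mathbb Z_3$ that adds a uniform element of $\{+1,-1\}$, and put $\gu(p):=I(p;\Wu)-H(p)/4$.

\begin{lem}\label{lem:tern}
Every distribution $p$ on $\mathbb Z_3$ satisfies $I(p;\Wu)\ge\frac27H(p)$, and hence $\gu(p)\ge0$.
Moreover, $\gu(p)\le\frac14$, with equality exactly when $p$ is uniform on two letters.
\end{lem}
\begin{proof}
The output $y$ has probability $(1-p_y)/2$, so
\[
I(p;\Wu)=-\frac12\sum_y(1-p_y)\log(1-p_y)=\frac12\Big(\sum_yh(p_y)-H(p)\Big).
\]
By symmetry, assume $p_0\le p_1\le p_2$.
The indicators of the letters $0$ and $1$ determine the input.
So $H(p)\le h(p_0)+h(p_1)$, and $I(p;\Wu)\ge h(p_2)/2$.
Since $h$ is concave and $h(1/3)>8/9$, we have $h(v)\ge\frac43(1-v)$ on $[1/3,1]$.
Hence $H(p)\le h(p_2)+(1-p_2)\le\frac74h(p_2)$, which proves the first claim.

If $p_0=0$, then $\gu(p)=h(p_1)/4$, which is at most $1/4$, with equality only for $p_1=1/2$.
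If $p$ is uniform on $\mathbb Z_3$, then $\gu(p)=\frac34\log3-1<\frac14$, because $3^3<2^5$.
At any other $p$ we have $0<p_0<1/3<p_2$ and $p_0\le p_1\le1/2$.
There the second derivative of $\gu$ in the direction $(1,-1,0)$, multiplied by $4\ln2$, is
\[
\frac{1-3p_0}{p_0(1-p_0)}+\frac{1-3p_1}{p_1(1-p_1)}\ \ge\ \frac{(1-3p_0)+(1-3p_1)}{p_1(1-p_1)}=\frac{3p_2-1}{p_1(1-p_1)}>0.
\]
So such a $p$ is not a maximizer.
Since $\gu$ attains its maximum, the second claim follows.
\end{proof}

\subsection{Example~\ref{ex:1}}
Here $\WW$ is the set of $3\times3$ stochastic matrices with zero diagonal.
The six off-diagonal entries of any $W\in\WW$ sum to $3$, so some pair $x\ne x'$ has $W(x'|x)+W(x|x')\ge1$.
Let $X$ be uniform on this pair.
With probability at least $1/2$ the output lies in $\{x,x'\}$, and then it determines $X$.
Thus $I(X;Y)\ge1/2$, while $I(X;Z)=1/4$.
This gives $\Chigh\ge1/4$.
By \eqref{eq:prefix} and Lemma~\ref{lem:tern}, $C_S(\Wu,V_*)\le1/4$, so $\Chigh=1/4$.

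Now take any prefix, and let $p$ be its input distribution.
Using \eqref{eq:prefix} with $\Wu$ for the first bound and data processing for the second,
\[
\min_{W\in\WW}I(p_\Psi;\rho W)-I(p_\Psi;\rho V_*)\le\min\Big\{\gu(p),\ \min_{W\in\WW}I(p;W)\Big\}.
\]
If $p$ is uniform on two letters, the second bound is $0$, because $W$ can map both letters to the third.
For every other $p$, the first bound is below $1/4$.
The right side is continuous on the compact simplex, so its maximum is below $1/4$.
Hence $\Clow<1/4$.

\subsection{Example~\ref{ex:2}}
Let $\tilde Y_i$ be Bob's $i$-th output, replaced by an erasure when $B_i=1$.
Under every jamming strategy, $\tilde Y^n$ is the output of the same memoryless channel $\tilde W$.
By Lemma~\ref{lem:tern},
\[
I(p;\tilde W)=\tfrac78I(p;\Wu)\ge\tfrac14H(p)=I(p;V_*)\quad\text{for all }p.
\]
This extends to blocks in the standard way.
Apply \eqref{eq:tele} with $X^n$ in place of $J$ and $\tilde Y$ in place of $Y$, and use memorylessness:
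\[
I(X^n;\tilde Y^n)-I(X^n;Z^n)=\sum_{i=1}^n\big(I(X_i;\tilde Y_i|A_i)-I(X_i;Z_i|A_i)\big)\ge0.
\]
Since $\tilde Y^n$ is a function of $Y^n$, the family $\mathcal V$ is strongly less capable, and \eqref{eq:noprefix} applies.

Here
\[
g_\theta(p)=\tfrac78I(p;\Wu)+\tfrac18I(p;W)-\tfrac14H(p),
\]
where $W$ runs through the stochastic matrices with zero diagonal as $\theta$ runs through $\Theta$.
For each $W$, the pair chosen above gives a value of at least $\frac7{16}+\frac1{16}-\frac14=\frac14$.
For $W=\Wu$ we have $g_\theta=\gu\le\frac14$.
So $\Chigh=1/4$.
On the other hand, $\min_\theta g_\theta(p)$ equals $\frac7{16}-\frac14=\frac3{16}$ if $p$ is uniform on two letters, and is at most $\gu(p)<\frac14$ otherwise.
By continuity and compactness, $\Clow<1/4$.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{Wyner} A.~D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol.~54, no.~8, pp.~1355--1387, 1975.
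\bibitem{CK} I.~Csisz\'ar and J.~K\"orner, ``Broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, no.~3, pp.~339--348, 1978.
\bibitem{BBT} D.~Blackwell, L.~Breiman, and A.~J. Thomasian, ``The capacities of certain channel classes under random coding,'' \emph{Ann. Math. Stat.}, vol.~31, no.~3, pp.~558--567, 1960.
\bibitem{Stiglitz} I.~G. Stiglitz, ``Coding for a class of unknown channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~12, no.~2, pp.~189--195, 1966.
\bibitem{Ahlswede} R.~Ahlswede, ``Elimination of correlation in random codes for arbitrarily varying channels,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~44, pp.~159--175, 1978.
\bibitem{SG} A.~D. Sarwate and M.~Gastpar, ``Channels with nosy `noise','' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2007, pp.~996--1000.
\bibitem{CCG} N.~Cai, T.~Chan, and A.~Grant, ``The arbitrarily varying channel when the jammer knows the channel input,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2010, pp.~295--299.
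\bibitem{Sarwate} A.~D. Sarwate, ``Coding against myopic adversaries,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2010.
\bibitem{BCC} H.~Boche, M.~Cai, and N.~Cai, ``Message transmission over classical quantum channels with a jammer with side information: Message transmission capacity and resources,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~5, pp.~2922--2943, 2019.
\bibitem{MBL} E.~MolavianJazi, M.~Bloch, and J.~N. Laneman, ``Arbitrary jamming can preclude secure communication,'' in \emph{Proc. 47th Allerton Conf.}, 2009, pp.~1069--1075.
\bibitem{BBS} I.~Bjelakovi\'c, H.~Boche, and J.~Sommerfeld, ``Capacity results for arbitrarily varying wiretap channels,'' in \emph{Information Theory, Combinatorics, and Search Theory}, LNCS 7777, 2013, pp.~123--144.
\bibitem{WNB} M.~Wiese, J.~N\"otzel, and H.~Boche, ``A channel under simultaneous jamming and eavesdropping attack---correlated random coding capacities under strong secrecy criteria,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~7, pp.~3844--3862, 2016.
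\bibitem{BCCG} H.~Boche, N.~Cai, Y.~Chen, and M.~Geitz, ``Cryptographic and information-theoretic security capacities for general arbitrarily varying wiretap channels,'' arXiv:2605.06751, 2026.
\bibitem{Liang} Y.~Liang, G.~Kramer, H.~V. Poor, and S.~Shamai, ``Compound wiretap channels,'' \emph{EURASIP J. Wirel. Commun. Netw.}, Art.~142374, 2009.
\bibitem{GCP} Z.~Goldfeld, P.~Cuff, and H.~H. Permuter, ``Arbitrarily varying wiretap channels with type constrained states,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~12, pp.~7216--7244, 2016.
\bibitem{JWJB} C.~R. Janda, M.~Wiese, E.~A. Jorswieck, and H.~Boche, ``Arbitrarily varying wiretap channels with non-causal side information at the jammer,'' arXiv:2001.03035. Journal version: \emph{IEEE Trans. Inf. Theory}, vol.~69, no.~4, pp.~2635--2663, 2023.
\bibitem{Shannon} C.~E. Shannon, ``Certain results in coding theory for noisy channels,'' \emph{Inf. Control}, vol.~1, no.~1, pp.~6--25, 1957.
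\bibitem{Hayashi} M.~Hayashi, ``Exponential decreasing rate of leaked information in universal random privacy amplification,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~6, pp.~3989--4001, 2011.
\bibitem{HK} J.~Hou and G.~Kramer, ``Informational divergence approximations to product distributions,'' in \emph{Proc. 13th Canadian Workshop Inf. Theory}, 2013.
\bibitem{Sion} M.~Sion, ``On general minimax theorems,'' \emph{Pacific J. Math.}, vol.~8, no.~1, pp.~171--176, 1958.
\bibitem{Hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, no.~301, pp.~13--30, 1963.
\bibitem{Kramer} G.~Kramer, ``Teaching IT: An identity for the Gelfand--Pinsker converse,'' \emph{IEEE Inf. Theory Soc. Newsletter}, vol.~61, no.~4, 2011.
\end{thebibliography}
\end{document}
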